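# A Short Proof That Exact Neighborhoods for the Symmetric Traveling Salesman Problem Must Be Large

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper gives a short proof of a theorem of Weiner, Savage and Bagchi (1) on the symmetric Traveling Salesman Problem (TSP) with $n\ge 4$ cities. Suppose that neighborhoods are chosen before the distances are known, and that every locally optimal tour is optimal, whatever the distances may be. Their theorem says that each neighborhood then contains at least

$$\left(\frac{n-2}{2}\right)!\ \text{ tours for even } n,\qquad \frac{n}{n-1}\left(\frac{n-1}{2}\right)!\ \text{ tours for odd } n. \tag{$*$}$$

Our proof rests on two facts about paths. First, a path has at most one perfect matching. Second, when disjoint paths are joined end to end, a given end has only one partner that would close a cycle. The first fact forces certain tours into a neighborhood, and the second counts them. The resulting bound exceeds $(*)$ for every $n\ge4$, by a factor exponential in $n$.

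Section II gives the definitions and discusses earlier work. Sections III and IV apply the two facts in turn, and section V draws the conclusion. No outside result is used.

## II. The TSP and Neighborhood Search

A *link* is an unordered pair of cities, and a *tour* is the set of $n$ links of a Hamiltonian circuit. We assume $n\ge4$ throughout. A *parameter* $x$ assigns a real length to each link, and the cost $c(s,x)$ of a tour $s$ is its total length. We write $+$ and $-$ for union and difference of sets of links. A *neighborhood structure* $N$ assigns to each tour $s$ a set $N(s)$ of tours, independently of $x$.

**Definition:** $N$ is *exact* if, for every parameter and every tour $s$ that is not optimal for it, $N(s)$ contains a tour cheaper than $s$.

In particular, if some parameter makes $t$ the *only* tour cheaper than $s$, then $t\in N(s)$ for every exact $N$. This way of obtaining neighbors is due to (1). So is the family of tours to which we apply it, called *primary changes* there.

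The proof in (1) is the only proof of $(*)$ known to us. It has two main parts, and we replace both.

- To isolate a primary change, (1) introduces an auxiliary graph on the deleted links and proves a lemma on its structure. It then assigns four lengths, two of them depending on a small $\varepsilon$, and examines three classes of competing tours. We use the lengths 0, 1, 2, and put length 1 on a path. There is no auxiliary graph and there are no cases.
- To count primary changes, (1) shows that every cyclic ordering of the deleted links can be realized, by a rerouting procedure that keeps track of the direction in which links are traversed. We prescribe no ordering and track no directions. We simply exclude at most one choice at each step, which also produces more tours.

The ingredients are familiar in other settings. Growing an alternating path link by link is the sequential exchange of Lin and Kernighan (2). Excluding the partner that closes a cycle is the standard way to count matchings that complete a Hamiltonian circuit; see (3) for a much deeper study of such matchings. Rispoli and Cosares (4) use tours with a common perfect matching to bound the diameter of the TSP polytope. Papadimitriou and Steiglitz (5) prove a complementary result, conditional on $\mathrm{P}\ne\mathrm{NP}$, about the time needed to search a neighborhood by any method.

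## III. A Lemma Concerning Exactness

Fix a tour $s$ and a set $A$ of $k\ge2$ of its links, no two sharing a city. Call the $2k$ cities on these links *terminals*, and fix a link $pq\in A$. The $n-k$ links of $F=s-A$ form $k$ disjoint paths. These paths cover all the cities, and their ends are the terminals.

**Definition:** A *chain* is a path $P=v_1v_2\cdots v_{2k}$ on the terminals, from $v_1=p$ to $v_{2k}=q$, such that

1. its even-numbered links $v_2v_3,\ v_4v_5,\ \dots,\ v_{2k-2}v_{2k-1}$ are the links of $A$ other than $pq$;
2. its odd-numbered links $v_1v_2,\ v_3v_4,\ \dots,\ v_{2k-1}v_{2k}$ form a set $B$ for which $F+B$ is a tour.

The set $B$ is disjoint from $A$ by condition 1 and $k\ge2$. It is disjoint from $F$ because $F+B$ has $n$ links.

**Lemma 1:** For any chain, there is a parameter for which $F+B$ is the only tour cheaper than $s$. Hence $F+B\in N(s)$ whenever $N$ is exact.

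**Proof:** Give length 0 to the links of $F$, length 1 to the links of $P$, and length 2 to all others, including $pq$. Then $s$ costs $k+1$ and $F+B$ costs $k$.

Only $n-k$ links have length 0, so a tour of cost at most $k$ must consist of all of $F$ and $k$ links of $P$. Each terminal has degree one in $F$, so these $k$ links form a perfect matching of $P$. This matching must pair $v_1$ with $v_2$, then $v_3$ with $v_4$, and so on. It is therefore $B$. QED

## IV. Counting Chains

**Lemma 2:** There are at least $(2k-3)!!=(2k-3)(2k-5)\cdots3\cdot1$ chains.

**Proof:** Begin with the $k$ paths of $F$, put $v_1=p$, and mark $p$ and $q$ as used. For $i=1,\dots,k-1$, choose an unused terminal $v_{2i}$ and add the link $v_{2i-1}v_{2i}$. Then let $v_{2i+1}$ be the partner of $v_{2i}$ in $A$, and mark both as used.

At step $i$ there are $2(k-i)$ unused terminals. None of them, nor $v_{2i-1}$, has yet received a new link, so all are ends of current paths. At most one choice closes a cycle, namely the other end of the path ending at $v_{2i-1}$. Excluding it leaves at least $2(k-i)-1$ choices, each of which joins two paths into one.

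After $k-1$ steps a single path passes through all the cities. Its ends are $v_{2k-1}$ and $q$, and linking them completes a tour. Thus each sequence of choices gives a different chain. QED

## V. A Lower Bound on the Size of N(s)

**Theorem 1:** Let $N$ be an exact neighborhood structure for the symmetric TSP on $n\ge4$ cities. Then every tour $s$ satisfies

$$|N(s)|\ \ge\ \begin{cases}2\,(n-3)!!, & n \text{ even},\\[2pt] n\,(n-4)!!, & n\text{ odd}.\end{cases}$$

**Proof:** Take $k=\lfloor n/2\rfloor$. For even $n$, taking alternate links of $s$ gives two choices of $A$. For odd $n$, omitting any one city and pairing the rest along $s$ gives $n$ choices. Fix $p$ and $q$ for each choice.

By Lemmas 1 and 2, each $A$ has at least $(2k-3)!!$ chains, and each chain puts a tour $t=F+B$ into $N(s)$. No tour is counted twice, since $t$ determines $A=s-t$ and $B=t-s$, and hence $P=A+B-\{pq\}$. QED

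With $k=\lfloor n/2\rfloor$, the bounds $(*)$ are $2\cdot(k-1)!/2$ and $n\cdot(k-1)!/2$. Theorem 1 replaces $(k-1)!/2$ by

$$(2k-3)!!=\prod_{j=1}^{k-1}(2j-1)\ \ge\ \prod_{j=1}^{k-1}j=(k-1)!,$$

so $(*)$ follows for every $n\ge4$. By Stirling's formula, the improvement is asymptotically a factor $2^k/\sqrt{\pi k}$.

An algorithm that certifies local optimality by examining each tour in its final neighborhood must therefore examine at least this many tours if its structure is exact. This is the complexity conclusion of (1).

The proof uses exactness only for lengths in $\{0,1,2\}$. Adding 2 to every length preserves all comparisons between tours and makes the triangle inequality hold. Theorem 1 thus remains true when exactness is required only for metric distances.

## Appendix: The Minimal Exact Structure

The lower bound is now fully proved. For completeness we also recover the two numbered theorems of (1), although we have not needed them.

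Following (1), let $O(s)$ be the set of tours $t$ such that, for some parameter, $t$ is the only tour cheaper than $s$. Every tour counted above lies in $O(s)$, so the bound of Theorem 1 holds for $|O(s)|$ as well.

For $A$ as in section III, a tour $s-A+B$ is a primary change exactly when $A+B$ is a single cycle alternating between $A$ and $B$. Deleting $pq$ from this cycle leaves a chain. Lemma 1 therefore shows that every primary change lies in $O(s)$, which is Theorem 2 of (1).

The next statement is Theorem 1 of (1). Our proof uses the familiar device of maximizing the ratio of gain to size of change; compare (6).

**Theorem 2:** $N$ is exact if and only if $O(s)\subseteq N(s)$ for every tour $s$.

**Proof:** Necessity was noted in section II. For sufficiency, let $s$ be non-optimal for $x$. We must find a cheaper tour in $O(s)$. For each tour $u\ne s$ put

$$r_u(x)=\frac{c(s,x)-c(u,x)}{|u-s|},$$

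and let $\rho=\max_u r_u(x)>0$. The linear functions $r_u$ are distinct, because $r_u$ involves exactly the links in the symmetric difference of $s$ and $u$. Their values are therefore distinct outside finitely many hyperplanes. Choose $y$ outside these hyperplanes with $|r_u(y)-r_u(x)|<\rho/2$ for all $u$, and let $t$ maximize $r_t(y)$. Then $r_t(y)>\rho/2$, so $r_t(x)>0$ and $t$ is cheaper than $s$ for $x$.

Now choose $\lambda$ strictly between the two largest values of $r_u(y)$. Obtain $z$ from $y$ by adding $\lambda$ to every link outside $s$. Then

$$c(s,z)-c(u,z)=|u-s|\,\bigl(r_u(y)-\lambda\bigr),$$

which is positive exactly when $u=t$. Hence $t\in O(s)$. QED
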